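# Message-Free Online Monotone Submodular Maximization under a Budget: Approaching 1 − 1/e with Logarithmic Storage in Synchronous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensor scheduling and caching call for a set of active nodes that maximizes a monotone submodular utility under a budget. The budget couples the nodes, and existing distributed online algorithms enforce it by exchanging messages. We show that messages are unnecessary when the nodes act in synchronous rounds and all observe the same realized utility in [0,1]. Our first algorithm runs on anonymous nodes with private costs and no shared randomness. Against any objective sequence fixed in advance, it earns a 1 − 1/e fraction of the utility of the best fixed feasible set, up to an additive ε per round and a polynomial learning cost. For fixed accuracy and confidence, each of the n nodes stores O(log n) bits. The budget holds with high probability when it is large compared with each cost. Our second algorithm uses identifiers and shared random bits. It satisfies any cardinality bound k in every round, keeps two integers per node, and has (1 − 1/e)-regret Õ((nk)^{1/3}T^{2/3}) over T rounds. No larger constant ratio is possible with polynomial learning cost, and message-free nodes need shared randomness to combine a positive ratio with sure feasibility.**

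## I. Introduction

Many wireless systems must repeatedly decide which nodes to activate. The benefit of an active set often has diminishing returns, and energy or bandwidth limits its size. A central planner with oracle access to a monotone submodular objective can guarantee a fraction $1-1/e$ of the optimum [3]. In a deployed network there may be no planner, the objective changes over time, and a node may learn only the utility that the network has just obtained.

Clark, Alomair, Bushnell, and Poovendran [1] asked what resource-constrained nodes can achieve with this feedback. Their unconstrained algorithm sends no messages. Their cardinality-constrained algorithm, DCO, routes exchange requests between nodes and has a stated ratio of $1/2$ with constant storage. The earlier algorithm DOG [2] reaches $1-1/e$, but uses broadcasts, marginal values, and storage proportional to the budget. These results suggest a tradeoff among approximation ratio, communication, and storage.

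We prove that in synchronous networks the optimal ratio, zero communication, and logarithmic storage can be had together. The nodes need neither identifiers nor shared randomness, and each node's cost can remain private. Two ideas make this possible.

First, the nodes can respect the budget without counting. Each node raises its activation rate according to a marginal score and lowers it according to a price. The price is computed from utility values alone, and it bounds the rate-weighted sum of all the scores. The total expected cost therefore stays within budget, although no node knows that total.

Second, the utility signal can supply the coordination that measurement requires. To measure scores and price, all nodes must thin their activity at the same unpredictable times. Whenever the active set is far from optimal, the utility depends on the nodes' private coins, so they can hash it into a common random key. An adversary could try to cancel this key through later utility values. We prevent this with a reversible key update and a rounding rule that keeps the learned rates nearly independent of the key.

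Theorem 1 gives the resulting guarantee for objectives fixed in advance and large budgets. Its learning cost is a polynomial of very high degree, so it should be read as a possibility result. Theorem 2 shows that identifiers and shared random bits allow a much faster algorithm, which is always feasible and also handles adaptive objectives. Unlike DCO, both algorithms require a common round counter, the budget, and an upper bound on the network size.

Section II discusses earlier work, and Section III gives the model. Sections IV and V present the two algorithms. Section VI compares them with existing methods and proves two limits. Section VII concludes. All proofs are in the appendix.

## II. Related Work

The greedy ratio $1-1/e$ [3] cannot be improved with polynomially many value queries [4], [5]. Streeter and Golovin [6] attained it online, including with bandit feedback, and [7], [8] are recent treatments of the centralized bandit problem. Nodes with identifiers, shared random bits, and public costs could each simulate a centralized algorithm in silence. Each node would then hold the entire centralized state, which in [6] includes weights for all nodes.

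Recent distributed bandit algorithms rely on a communication network among the agents [9], [10]. Coordination without messages has been studied for multi-player bandits [11]. The closest result there is due to Gan [12], whose labeled players use rewards to convey a privately chosen seed against an oblivious adversary. That model has a known collision structure. Our nodes are anonymous, and the effect of their actions on the feedback is unknown and time-varying. We know of no earlier algorithm that approaches $1-1/e$ under a shared budget with no messages and logarithmic storage per node.

Several of our tools come from elsewhere:

- The score is a discretized non-oblivious gradient in the sense of [13], [14].
- Bounding a sum of marginal contributions by the total value is standard in utility design [15] and budget-feasible mechanisms [16].
- Extracting randomness from independent weak sources by modular sums follows [17].
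- Randomized rounding as a way to reuse a seed is due to Saks and Zhou [18]; see also [19].
- The reversible key update has the form of a Feistel step [20].
- The second algorithm uses Cross's linear reinforcement rule [21]. Correcting such rules by a small bias appears in [22].

## III. Network Model and Background

### A. Network Model

The node set $V$ has at most $n$ elements, where $n\ge2$. Node $i$ has a cost $c_i\in[1/n,1]$ known only to itself. A set $S$ is feasible if $c(S)=\sum_{i\in S}c_i\le k$, where $1\le k\le n$. Unit costs give a cardinality constraint. All nodes know $n$ and $k$.

In round $t=1,2,\ldots$, each node decides whether to belong to $S_t$. Every node then observes the same number $y_t=f_t(S_t)$, whether or not $S_t$ is feasible. It observes nothing else and sends no messages. Each $f_t:2^V\to[0,1]$ is nondecreasing and submodular. The sequence $(f_t)$ is *oblivious* if it is fixed in advance, possibly with knowledge of the algorithm.

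Storage is the number of bits in a node's state and counters. Arithmetic within a round and the sampling of biased private coins are treated as exact.

### B. Background on Independent Sampling

For $x\in\mathbb R_{\ge0}^V$, let $R(x)$ contain each $i$ independently with probability $1-e^{-x_i}$. Given a monotone submodular $f$, define

$$G(x)=\mathbf E f(R(x)),\qquad d_i(x)=\mathbf E\big[f(R(x)\cup\{i\})-f(R(x))\big].$$

Differentiation gives $d_i=\partial G/\partial x_i$. Each $d_i$ is nonnegative and nonincreasing, so $z\mapsto G(zx)$ is nondecreasing and concave. Submodularity and monotonicity also give, for every $C\subseteq V$,

$$\sum_{i\in C}d_i(x)\ge f(C)-G(x).\tag{1}$$

## IV. Proposed Online Algorithm without Shared Randomness

### A. Scores, Price, and Rates

Fix $\varepsilon,\delta\in(0,1)$, and set

$$r=\lceil5/\varepsilon\rceil,\quad \beta=\frac1r,\quad \tau=\frac{\beta}{4n^2},\quad \eta=\frac{\beta}{16n^4},\quad \mu=\frac{\eta\beta}{16n},\quad w_j=(1+\beta)^{j-r-1}.$$

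Given numbers $G_j$ and $d_{j,i}$ for $1\le j\le r$, and with $G_0=0$, define the *score* of node $i$ and the *price* by

$$g_i=\beta\sum_{j=1}^r w_jd_{j,i},\qquad \Lambda=\sum_{j=1}^r w_j(G_j-G_{j-1}).\tag{2}$$

Let $\alpha=1-(1+\beta)^{-r}$. Since $(1+\beta)^{r+1}\ge e$, we have $\alpha\ge1-1/e-\beta/e$.

*Lemma 1:* Suppose that $G_j=G(j\beta x)$ and $d_{j,i}=d_i(j\beta x)$ for one monotone submodular $f:2^V\to[0,1]$. Then $g_i,\Lambda\in[0,1]$, and for every $C\subseteq V$,

$$\sum_{i\in V}x_ig_i\le\Lambda,\qquad\quad \sum_{i\in C}g_i-\Lambda\ge\alpha f(C)-G(x).$$

The first inequality will enforce the budget, and the second will give the ratio.

Node $i$ holds a rate $x_i\in[\mu,n^2]$ that is a multiple of $\mu$. To update it, the node clips its score and the price to $[0,1]$ and computes

$$u_i=\frac{k}{c_i}g_i-\Lambda-\beta,\qquad v_i=x_i(1+\eta u_i).$$

It then draws a private uniform $\zeta_i\in[0,1)$ and sets

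$$x_i\leftarrow\min\big\{n^2,\ \mu\lfloor v_i/\mu+\zeta_i\rfloor+\mu\big\}.\tag{3}$$

Note that $|u_i|\le n^2$. Before the cap $n^2$ is applied, the new rate lies in $[v_i,v_i+2\mu]$.

### B. Algorithm Description

Lemma 1 requires all measurements to refer to one function. The nodes therefore measure at pseudorandom times, aiming at the average objective over a long epoch. Set

$$m=16r^2,\qquad D=6(m-1),\qquad N=\Big\lceil\frac{\ln(n^2/\mu)}{\eta\beta}\Big\rceil,$$

and let $p$ be the least prime with $p\ge N/(\mu^2\delta)$.

A *block* has $p$ rounds, an *epoch* has $p^5$ blocks, and a *period* has $N$ epochs. The period length is $T_0=Np^6$.

Each node stores a key $K=(K^0,\ldots,K^{m-1})$ with entries in $\mathbb F_p^6$. The *head* $K^0$ sets the measurement times in the current epoch. A hash of the epoch's utilities is added to the other entries, and the head then moves to the back. The key depends only on the utilities, so all nodes hold the same one. We call the algorithm **Silent-Budgeted-Optimization (SBO)**.

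**Algorithm 1 (SBO): One period at node $i$**

1. Set $x_i\leftarrow\mu$ and $K\leftarrow0$. Repeat steps 2–5 for $N$ epochs.
2. Set $a=(a_0,\ldots,a_5)\leftarrow K^0$ and $H\leftarrow0\in\mathbb F_p^D$. For $1\le j\le r$, set $A_j,B_j\leftarrow0$ and write $q_{j,i}=1-e^{-j\beta x_i}$.
3. For each block $b=0,\ldots,p^5-1$, with base-$p$ digits $b_1,\ldots,b_5$, and each position $l=0,\ldots,p-1$, play one round:
   - The *label* is $\xi=(l+a_0+a_1b_1+\cdots+a_5b_5)\bmod p$.
   - The *level* is $j=\xi$ if $1\le\xi\le r$, and $j=r$ otherwise.
   - Join $S_t$ with probability $q_{j,i}$. Observe $y_t$, and let $Y=\lfloor(p-1)y_t\rfloor$.
   - Add $Y\cdot(1,b,\ldots,b^{D-1})$ to $H$, modulo $p$.
   - If $1\le\xi\le r$, add $Y$ to $A_j$. In that case, if $i\in S_t$, also add $Y$ to $B_j$.
4. Apply (2) and (3) to the estimates
$$\hat G_j=\frac{A_j}{p^5(p-1)},\qquad \hat d_{j,i}=\frac{B_j/q_{j,i}-A_j}{p^5(p-1)}.$$
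5. Set $K\leftarrow\big((K^1,\ldots,K^{m-1})+H,\ K^0\big)$.

### C. Optimality Analysis

We first study one epoch. We then compare a whole period with an ideal process, for which feasibility and utility can be bounded directly. The objectives are oblivious throughout this section.

Fix an epoch, the rates $x$, and the head $a$. The sets played in the epoch are then independent. Write $G^t$ and $d_i^t$ for the functions of Section III-B associated with $f_t$. We use the following notation.

- $G_j^a$ and $d_{j,i}^a$ are the averages of $G^t(j\beta x)$ and $d^t_i(j\beta x)$ over the rounds with label $j$. Each block has exactly one such round.
- $\bar G_j$ and $\bar d_{j,i}$ are the same averages over all rounds of the epoch. They satisfy the hypothesis of Lemma 1 for the epoch's average objective $\bar f$.
- $U(x,a)$ is the expected utility per round in the epoch.
- A round $t$ at level $j$ is *sensitive* if $d_i^t(j\beta x)>\tau$ for some $i$.
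- $\lambda(x,a)$ is the fraction of blocks that contain a sensitive round, and $\bar\lambda(x)$ is its mean over uniform $a$.

*Lemma 2:* The following hold in every epoch.

(a) For each $a$, both $\mathbf E|\hat G_j-G_j^a|$ and $\mathbf E|\hat d_{j,i}-d_{j,i}^a|$ are at most $3/p$. For uniform $a$, the quantities $G_j^a$, $d_{j,i}^a$, $\lambda(x,a)$ have means $\bar G_j$, $\bar d_{j,i}$, $\bar\lambda(x)$ and variances at most $p^{-5}$.

(b) If $\lambda(x,a)\ge\tau/2$, then $H$ is within total variation distance $1/p$ of uniform.

(c) We have $d_{j,i}^a\le\tau+\lambda(x,a)$, and $U(x,a)\ge\bar f(C)-n\tau-\lambda(x,a)$ for every $C$.

Thus an epoch either produces fresh common randomness or already has nearly optimal utility.

For the analysis, we assign each epoch a type: *cold*, *warm*, or *hot*. The nodes do not know the types. A cold epoch is *informative* if $\lambda(x,a)\ge\tau$, and a warm epoch is *informative* if $\bar\lambda(x)\ge\tau$. The types evolve as follows.

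- The first epoch of a period is cold. So is the epoch after an uninformative cold epoch.
- An informative cold epoch starts a run of warm epochs.
- If one of these is informative, all later epochs of the period are hot. If $m-1$ of them pass without an informative one, the next epoch is cold.

The *ideal process* evolves $(x,K)$ as SBO does, with two changes.

1. The rate update uses $(G_j^a,d_{j,i}^a)$ in cold epochs and $(\bar G_j,\bar d_{j,i})$ in warm and hot epochs.
2. In informative epochs, $H$ is exactly uniform and independent of the past. In other epochs, it has its SBO distribution given $(x,a)$.

In both cases $H$ is independent of the epoch's rounding variables. Let $\mathcal F_s$ be generated by the starting rates and the types of epochs $1,\ldots,s$.

*Lemma 3:* In the ideal process, the head of each warm or hot epoch $s$ is uniform given $\mathcal F_s$. SBO and the ideal process can be coupled so that their rates and keys agree throughout a period with probability at least $1-\beta\delta$.

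*Proposition 1:* In the ideal process, $\sum_ic_ix_i\le(1-\beta/2)k$ at all times. Moreover, for every feasible $C$,

$$\sum_{s\text{ hot}}\big(\alpha\bar f_s(C)-\bar G_{r,s}-2\beta\big)\le\beta N,$$

where the subscript $s$ identifies the epoch.

The budget bound covers cold epochs as well, even though the adversary may know their measurement times. Combining these statements gives our main result.

*Theorem 1:* In the model of Section III, let $(f_t)$ be oblivious and let $\varepsilon,\delta\in(0,1)$. SBO uses no messages, identifiers, or shared randomness, and $T_0=\mathrm{poly}(n,1/\varepsilon,1/\delta)$. Furthermore:

(i) Each node stores $O(\varepsilon^{-2}\log(n/(\varepsilon\delta)))$ bits.

(ii) For every set $J$ of rounds within one period,
$$\Pr\big(c(S_t)>k\text{ for some }t\in J\big)\le\delta+|J|\,e^{-\varepsilon^2k/288}.$$

(iii) For every interval $I$ of rounds and every feasible $C$,
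$$\mathbf E\sum_{t\in I}f_t(S_t)\ge\Big(1-\frac1e\Big)\sum_{t\in I}f_t(C)-\varepsilon|I|-2T_0.$$

In particular, a whole period is feasible with probability at least $1-2\delta$ once $k\ge288\varepsilon^{-2}\ln(T_0/\delta)$. This threshold is $O(\varepsilon^{-2}\log(n/(\varepsilon\delta)))$. Since (iii) holds on every interval, the algorithm also tracks a best set that changes slowly.

## V. Proposed Online Algorithm with Shared Randomness

Now suppose that all costs equal one, $k$ is an integer, and the nodes have distinct identifiers in $\{1,\ldots,n\}$. Unused identifiers are treated as nodes with no effect on the utility. In each round the nodes read the same fresh random bits.

The algorithm, **Silent-Interval-Optimization (SIO)**, divides $\{1,\ldots,M\}$ into consecutive intervals, one per node. Node $i$ stores only its endpoints $P_{i-1}$ and $P_i$. It becomes active when a shared random point falls in its interval.

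Each endpoint is updated from its own value and index, the shared bits, and the utility. The two nodes that hold an endpoint therefore always agree on it, and the intervals remain a partition.

For this section, set

$$h=\sum_{j=1}^k\frac1j,\qquad\theta=\frac{\varepsilon}{576nh},\qquad\nu=\frac{72h\theta^2}{k},\qquad M=n\lceil1/\nu\rceil.$$

Let $\omega_j=(1-1/k)^{k-j}$, with $\omega_k=1$. Let $\alpha_k=1-(1-1/k)^k>1-1/e$, so that $W=\sum_{j=1}^k\omega_j=k\alpha_k$.

**Algorithm 2 (SIO): Node $i$**

Initially, $P_l=lM/n$ for $l\in\{i-1,i\}$. In each round:

1. Use the shared bits to declare a *learning round* with probability $\varepsilon/2$. In a learning round, draw $j\in\{1,\ldots,k\}$ with probability $\omega_j/W$. Otherwise set $j=k$.
2. Read $j$ shared independent uniform points of $\{1,\ldots,M\}$. For $l\in\{i-1,i\}$, count the number $L_l$ of points that are at most $P_l$.
3. Join $S_t$ if $L_i>L_{i-1}$. Observe $y_t$.
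4. In a learning round, for $l\in\{i-1,i\}$, set
$$P_l\leftarrow\Big\lfloor(1-\theta y_t-2n\nu)P_l+M\Big(\theta y_t\frac{L_l}{j}+2\nu l\Big)\Big\rfloor.$$

Let $q_i=(P_i-P_{i-1})/M$. Let $Q_j$ be the set obtained from $j$ independent draws from $q$, and let $\phi_j=\mathbf Ef_t(Q_j)$.

*Lemma 4:* At all times, $\sum_iq_i=1$ and $q_i\ge\nu$. Given the past and $f_t$, the values $q_i'$ after a learning round satisfy

$$\mathbf E\ln\frac{q_i'}{q_i}\ge\frac\theta W\sum_{j=1}^k\omega_j\big(\mathbf Ef_t(Q_{j-1}\cup\{i\})-\phi_j\big)-\frac{\varepsilon\theta}{2k}.$$

Averaging this inequality over a comparison set yields the following guarantee.

*Theorem 2:* Assume unit costs, identifiers, and shared random bits, and let $\varepsilon\in(0,1)$. Each $f_t$ may depend on the earlier rounds. SIO sends no messages, stores $O(\log(n/\varepsilon))$ bits per node, and always satisfies $|S_t|\le k$. For every fixed interval $I$ and fixed set $C$ with $|C|\le k$,

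$$\mathbf E\sum_{t\in I}f_t(S_t)\ge\alpha_k\,\mathbf E\sum_{t\in I}f_t(C)-\varepsilon|I|-\frac{1152\,nkh\ln(1/\nu)}{\varepsilon^2}.$$

For a known horizon $T>nk$, taking $\varepsilon=(nk/T)^{1/3}$ gives $(1-1/e)$-regret $\tilde O((nk)^{1/3}T^{2/3})$.

## VI. Performance Evaluation and Comparison

Table I compares the four algorithms for fixed $\varepsilon$ and $\delta$. The entries for DOG and DCO are those reported in [1]. The ratios of SBO and SIO hold up to the additive terms in Theorems 1 and 2.

**TABLE I. Distributed algorithms for constrained monotone submodular maximization**

| Criterion | DOG [2] | DCO [1] | SBO | SIO |
|---|---|---|---|---|
| Ratio | $1-1/e$ | $1/2$ | $1-1/e$ | $1-1/e$ |
| Communication | $O(kn^2\log n)$ | $O(n\sqrt n)$ | 0 | 0 |
| Storage per node | $O(k)$ words | $O(1)$ words | $O(\log n)$ bits | $O(\log n)$ bits |
| Feedback | Marginal values | Utility | Utility | Utility |
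| Constraint | Cardinality | Cardinality | Large budget, with high probability | Cardinality |
| Synchronous | Yes | No | Yes | Yes |
| Shared random bits | No | No | No | Yes |

The next proposition shows that Theorem 1 cannot be improved in its ratio or strengthened to sure feasibility.

*Proposition 2:* Let all costs equal one.

(a) For any fixed $\gamma>0$, no algorithm, even a centralized one, satisfies Theorem 1(ii)–(iii) with ratio $1-1/e+\gamma$ and polynomial $T_0$.

(b) Let $|V|\ge2k$. Suppose that a message-free algorithm with independent private coins satisfies $|S_t|\le k$ with probability one on every input. Then, for every $T$, there is an oblivious sequence on which it earns zero while a fixed feasible set earns at least $T/2$.

## VII. Conclusions and Open Problem

In a synchronous network, a common utility signal is enough to approach the optimal ratio under a shared budget with logarithmic storage. For oblivious objectives and large budgets, the signal supplies both the price that enforces the budget and the randomness that coordinates measurements. With identifiers and shared bits, two interval endpoints per node give sure feasibility for every cardinality bound.

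Our parameters give $T_0=\tilde O(n^{88})$ for fixed $\varepsilon$ and $\delta$, and we have not optimized this exponent. The main open problem is whether private coins allow a learning cost close to that of SIO. Both algorithms also rely on an exactly shared round counter and utility reading. We do not know how far these assumptions can be relaxed.

## Appendix

We will use the following consequences of $1/\mu=256r^2n^5$ and $p\ge\mu^{-2}$:

$$D+1\le\frac1\mu\le\sqrt p,\qquad \frac1{p-1}\le\mu\le\min\Big\{\frac\tau2,\,2\beta\tau\Big\},\qquad q_{j,i}\ge\frac{\beta\mu}2\ge\frac1p.\tag{4}$$

*Proof of Lemma 1:* We have $0<w_j\le1$, $d_{j,i}\in[0,1]$, and $0=G_0\le G_1\le\cdots\le G_r\le1$. Hence $g_i,\Lambda\in[0,1]$. Concavity of $z\mapsto G(zx)$ and $G(0)\ge0$ give

$$\beta\sum_ix_id_{j,i}\le G_j-G_{j-1}.\tag{5}$$

Multiplying by $w_j$ and summing proves the first inequality.

Let $\Delta_j=f(C)-G_j$. By (1) and $w_{j+1}=(1+\beta)w_j$,

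$$\sum_{i\in C}g_i-\Lambda\ge\sum_{j=1}^rw_j\big((1+\beta)\Delta_j-\Delta_{j-1}\big)=\Delta_r-w_1\Delta_0=\alpha f(C)-G(x).\qquad\blacksquare$$

*Proof of Lemma 2:* (a) Consider a round with label $j$, and let $Z=\mathbf 1\{i\in S_t\}/q_{j,i}-1$. Then

$$\mathbf E[y_tZ]=d_i^t(j\beta x),\qquad \mathbf E|Z|\le2,\qquad \mathbf EZ^2\le1/q_{j,i}\le p.$$

The average of $y_tZ$ over the $p^5$ rounds with label $j$ has mean $d_{j,i}^a$ and standard deviation at most $p^{-2}$. Replacing $y_t$ by $Y/(p-1)$ changes this average by at most $2/(p-1)$ in expected absolute value. The total error is at most $3/p$. The same argument with $Z=1$ applies to $\hat G_j$.

For uniform $a$, the shifts $a_0+a_1b_1+\cdots+a_5b_5$ of distinct blocks are uniform and pairwise independent. Each of $G_j^a$, $d_{j,i}^a$, and $\lambda(x,a)$ is an average over blocks of a $[0,1]$-valued function of the block's shift. This bounds the variances. The means follow because label $j$ occupies a uniform position in each block.

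(b) Consider a sensitive round at level $j$. Choose $i$ with $d_i^t(j\beta x)>\tau$, and write $q=q_{j,i}$. Let

$$\Delta=f_t(S_t\cup\{i\})-f_t(S_t\setminus\{i\}),$$

and let $\mathcal E$ be the event $\Delta\ge1/(p-1)$. Both depend only on the other nodes. Since $(1-q)\mathbf E\Delta>\tau$ and $\mathbf E\Delta\le\Pr(\mathcal E)+1/(p-1)$, we get $(1-q)\Pr(\mathcal E)\ge\tau/2$.

On $\mathcal E$, the two choices of node $i$ give distinct values $Y',Y''\in\mathbb F_p$. For any nontrivial additive character $\chi$ of $\mathbb F_p$,

$$|q\chi(Y')+(1-q)\chi(Y'')|^2\le1-4q(1-q)\sin^2(\pi/p)\le1-\frac{16q(1-q)}{p^2}.$$

Taking square roots, averaging over the other nodes, and using (4), we obtain

$$|\mathbf E\chi(Y)|\le1-\frac{4q\tau}{p^2}\le1-\frac{\mu^2}{p^2}\le1-p^{-3}.\tag{6}$$

A nonzero linear functional of $H$ has the form $\sum_t\psi(b_t)Y_t$. Here $b_t$ is the block of round $t$, and $\psi$ is a nonzero polynomial of degree less than $D$ over $\mathbb F_p$. It vanishes on at most a fraction $D/p$ of the blocks. By (4), at least $(\tau/2-D/p)p^5\ge p^4$ blocks contain a sensitive round and have $\psi(b)\ne0$.

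The rounds are independent, so (6) bounds every nontrivial Fourier coefficient of $H$ by $(1-p^{-3})^{p^4}\le e^{-p}$. By Fourier inversion, the distance from uniform is at most $p^De^{-p}$. This is at most $1/p$, because $(D+1)\ln p\le\sqrt p\ln p\le p$.

(c) In a round that is not sensitive, every marginal is at most $\tau$. By (1), its expected utility is at least $f_t(C)-n\tau$. Sensitive rounds form at most a fraction $\lambda(x,a)$ of all rounds, and at most that fraction of the rounds with any given label. Since all values lie in $[0,1]$, both bounds follow. ∎

*Proof of Lemma 3:* We prove two claims about the ideal process by induction.

- At the start of the $l$-th epoch $s$ of a warm run, the first $m-l$ entries of the key are jointly uniform given $\mathcal F_s$.
- At the start of a hot epoch $s$, the whole key is uniform given $\mathcal F_s$.

In an informative cold epoch, $H$ is uniform and independent of the past and of the new rates. The first $m-1$ entries of the new key are therefore uniform. This proves the first claim for $l=1$.

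Now let epoch $s$ be warm or hot. The next type is determined by $\mathcal F_s$. The new rates depend only on the current rates and fresh rounding variables. Thus conditioning on $\mathcal F_{s+1}$ instead of $\mathcal F_s$ does not change the joint law of the current key and $H$. There are three cases.

1. *The epoch is warm and uninformative.* Given $\mathcal F_s$, the entries $K^1,\ldots,K^{m-l-1}$ are uniform and independent of $K^0$. The hash depends on the key only through $K^0$. These entries are therefore independent of $H$, and they remain uniform after $H$ is added.
2. *The epoch is warm and informative.* This event is determined by $\mathcal F_s$, so $K^0$ is uniform on it. The hash is uniform and independent of the key. Hence the whole new key is uniform.
3. *The epoch is hot.* The tail $(K^1,\ldots,K^{m-1})$ is uniform and independent of $(K^0,H)$. Its sum with $H$ is therefore uniform and independent of $K^0$, so the new key is uniform.

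This proves the claims, and with them the uniformity of the heads.

For the coupling, suppose that the two processes agree at the start of an epoch. Give them the same rounding variables $\zeta_i$. In an informative epoch, couple the two hashes maximally, independently of the $\zeta_i$. In any other epoch, use the same hash.

The probability of a first disagreement in epoch $s$ is at most the one-epoch failure probability averaged over the ideal process. In that average, the head of a warm or hot epoch is uniform given $\mathcal F_s$.

By Lemma 2(a), each estimate differs from its ideal counterpart by at most $4/p$ in expected absolute value. In (2), the absolute coefficients sum to at most $1$ for $g_i$ and at most $2$ for $\Lambda$. Clipping does not increase differences. So the two values $\hat v_i$ and $v_i$ satisfy

$$\mathbf E|\hat v_i-v_i|\le n^2\eta\,(n^2+2)\frac4p\le\frac1p.$$

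For real $z,z'$ and uniform $\zeta$, we have $\Pr(\lfloor z+\zeta\rfloor\ne\lfloor z'+\zeta\rfloor)\le|z-z'|$. Hence some rate differs with probability at most $n/(p\mu)$.

In an informative cold epoch, the hashes differ with probability at most $1/p$, by Lemma 2(b). In an informative warm epoch, Chebyshev's inequality gives

$$\Pr\big(\lambda(x,a)<\tau/2\big)\le\frac4{\tau^2p^5}\le\frac1p,$$

so they differ with probability at most $2/p$. Summing over the period, the probability of any disagreement is at most

$$N\Big(\frac n{p\mu}+\frac2p\Big)\le\frac{2nN}{p\mu}\le2n\mu\delta\le\beta\delta.\qquad\blacksquare$$

*Proof of Proposition 1:* Let $X=\sum_ic_ix_i$, and let $X'$ be its value after an update, before the cap. Rounding adds at most $2n\mu\le\eta\beta k/8$, so

$$X'\le X+\eta\Big(k\sum_ix_ig_i-(\Lambda+\beta)X\Big)+\frac{\eta\beta k}8.\tag{7}$$

Consider first the cold and warm epochs. If the epoch is uninformative, Lemma 2(c) gives $g_i\le2\tau$, after averaging over $a$ in the warm case. Since $k/c_i\le n^2$, this implies $k\sum_ix_ig_i\le\beta X/2$.

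If the epoch is informative, apply (5) to each $f_t$ separately. This gives $\sum_ix_id_i^t(j\beta x)\le r$, and hence $\sum_ix_ig_i\le r$ for every head. Since the clipped price is nonnegative, in both cases

$$X'\le\Big(1-\frac{\eta\beta}2\Big)X+\frac{\eta\beta k}8+\eta kr\,\mathbf 1\{\text{informative}\}.$$

Initially $X\le\eta\beta k/8$. Informative cold epochs are at least $m$ apart, and at most one warm epoch is informative. Also $\sum_{l\ge1}(1-\eta\beta/2)^{lm}\le2/(m\eta\beta)$. Unrolling the recursion shows that, up to and including the start of the first hot epoch,

$$X\le\frac k4+\eta kr\Big(2+\frac2{m\eta\beta}\Big)\le\frac k4+\frac k8+\frac k8=\frac k2.$$

In a hot epoch, Lemma 1 and (7) give

$$X'\le\big(1-\eta(\Lambda+\beta)\big)X+\eta k\Lambda+\frac{\eta\beta k}8.$$

The right side increases with $X$. At $X=(1-\beta/2)k$ it equals

$$X+\eta\beta k\Big(\frac\Lambda2-1+\frac\beta2+\frac18\Big)\le X.$$

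This proves the budget bound. It also shows that the cap in (3) never reduces a rate, since $x_i\le k/c_i\le n^2$ holds without it.

For the second assertion, let $\Phi=\frac1k\sum_{i\in C}c_i\ln x_i$. We use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $\eta u_i^2\le\beta$. They show that each update increases $\ln x_i$ by at least $\eta(u_i-\beta)$. Since $c(C)\le k$, a hot epoch increases $\Phi$ by at least

$$\eta\Big(\sum_{i\in C}g_i-\Lambda-2\beta\Big)\ge\eta\big(\alpha\bar f(C)-\bar G_r-2\beta\big),$$

by Lemma 1. The hot epochs are consecutive, and the range of $\Phi$ has length at most $\ln(n^2/\mu)\le\eta\beta N$. Summing completes the proof. ∎

*Proof of Theorem 1:* By Bertrand's postulate, $p$ and $T_0$ are polynomial in $n$, $1/\varepsilon$, and $1/\delta$. A node stores $O(m)$ field elements, $2r$ counters of size at most $p^6$, the integer $x_i/\mu$, and its position in the period. This proves (i).

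By Lemma 3 and Proposition 1, with probability at least $1-\delta$ we have $X\le(1-\beta/2)k$ throughout a period. Condition on the state at the start of an epoch in which this bound holds. Each $c(S_t)$ in the epoch is a sum of independent variables in $[0,1]$, with mean and variance at most $(1-\beta/2)k$. Bernstein's inequality gives

$$\Pr(c(S_t)>k)\le\exp\Big(-\frac{(\beta k/2)^2}{2k}\Big)\le e^{-\varepsilon^2k/288},$$

since $r\le6/\varepsilon$. A union bound proves (ii).

For (iii), consider the shortfall $\alpha\bar f_s(C)-U_s(x,a)$ in each epoch of the ideal process.

- There are at most $N/m+2$ informative epochs, and each has shortfall at most $1$.
- An uninformative cold epoch has shortfall at most $(n+1)\tau\le\beta$, by Lemma 2(c).
- An uninformative warm epoch has a uniform head, so the same bound holds in expectation given $\mathcal F_s$.
- In a hot epoch, each round has level $r$ with probability at least $1-r/p$ given $\mathcal F_s$. Hence $\mathbf E[U_s\mid\mathcal F_s]\ge\bar G_{r,s}-r/p$.

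By Proposition 1, the expected total shortfall is at most $3\beta N+rN/p+N/m+2$. Passing to SBO adds at most $\beta N$, by Lemma 3. Replacing $\alpha$ by $1-1/e$ adds at most $\beta N/e$.

Each of $r/p$, $1/m$, and $2/N$ is at most $\beta/8$, so the total is at most $5\beta N\le\varepsilon N$. Multiplying by the epoch length bounds the expected shortfall of a period by $\varepsilon T_0$. Any interval consists of complete periods and at most $2T_0$ other rounds, which proves (iii). ∎

*Proof of Lemma 4:* The update fixes $P_0=0$ and $P_n=M$. Let $n_i=L_i-L_{i-1}$ be the number of points in the interval of node $i$. Rounding changes $q_i$ by at most $1/M\le\nu$, so

$$q_i'\ge(1-\theta y_t-2n\nu)q_i+\theta y_t\frac{n_i}j+\nu.\tag{8}$$

Since $2n\nu=\varepsilon\theta/(4k)$, we have $\theta+2n\nu<1/2$, and hence $q_i'\ge\nu$. Initially $q_i=1/n\ge\nu$. This proves the first assertion.

Put $Z=\theta y_t\big(n_i/(jq_i)-1\big)$ and $v=\nu/(6q_i)\le1/6$. By (8), $q_i'/q_i\ge1+z$, where $z=Z+v-2n\nu\ge-1/2$. Also

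$$z^2\le3Z^2+3v^2+3(2n\nu)^2\le3Z^2+\frac v2+2n\nu.$$

Given $j$, the count $n_i$ is binomial, so $\mathbf E[Z^2\mid j]\le\theta^2/(jq_i)$. Since $W\ge k/2$, we have $\mathbf E[1/j]\le2h/k$. Thus $3\mathbf EZ^2\le6h\theta^2/(kq_i)=v/2$, and

$$\mathbf E\ln\frac{q_i'}{q_i}\ge\mathbf E[z-z^2]\ge\mathbf EZ-4n\nu=\mathbf EZ-\frac{\varepsilon\theta}{2k}.$$

By symmetry of the $j$ points, $\mathbf E[y_tn_i\mid j]=jq_i\,\mathbf Ef_t(Q_{j-1}\cup\{i\})$. Together with $\mathbf E[y_t\mid j]=\phi_j$, this evaluates $\mathbf EZ$ and gives the stated bound. ∎

*Proof of Theorem 2:* The intervals form a partition and at most $k$ points are drawn, so $|S_t|\le k$. A node stores its identifier, two integers at most $M$, and a constant number of counters at most $k$.

By monotonicity we may assume $|C|=k$. Condition on the past and on $f_t$, and let $\Delta_j=f_t(C)-\phi_j$. Submodularity gives

$$\frac1k\sum_{i\in C}\mathbf Ef_t(Q_{j-1}\cup\{i\})-\phi_j\ge\phi_{j-1}+\frac{\Delta_{j-1}}k-\phi_j=\Delta_j-\Big(1-\frac1k\Big)\Delta_{j-1}.$$

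With weights $\omega_j$, the right sides sum to $\Delta_k-(1-1/k)^k\Delta_0\ge\alpha_kf_t(C)-\phi_k$.

Let $\Phi=\frac1k\sum_{i\in C}\ln q_i$. By Lemma 4 and $W\le k$, its conditional expected increase in round $t$ is at least

$$\frac{\varepsilon\theta}{2W}\Big(\alpha_kf_t(C)-\phi_k-\frac\varepsilon2\Big).$$

The conditional expected utility is at least $\phi_k-\varepsilon/2$, and $\Phi\in[\ln\nu,0]$. Summing over $I$ gives

$$\mathbf E\sum_{t\in I}\big(\alpha_kf_t(C)-f_t(S_t)-\varepsilon\big)\le\frac{2k\ln(1/\nu)}{\varepsilon\theta}=\frac{1152\,nkh\ln(1/\nu)}{\varepsilon^2}.\qquad\blacksquare$$

*Proof of Proposition 2:* (a) We use the following result [5]. For each fixed $\gamma'>0$, no randomized algorithm with polynomially many value queries achieves expected ratio $1-1/e+\gamma'$ for monotone submodular maximization under a cardinality constraint.

Suppose that the online algorithm in (a) exists, and take $\varepsilon=\delta=\gamma/16$. If $e^{-\varepsilon^2k/288}>\varepsilon$, then $k$ is bounded by a constant, and enumeration solves the offline problem. Otherwise, use the greedy algorithm to find $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. We may assume $B>0$.

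Run the online algorithm for $\lceil2T_0/\varepsilon\rceil$ rounds on the constant objective $\min\{f,B\}/B$, which is monotone and submodular. Return the best feasible set played, or the empty set if there is none. Each round is infeasible with probability at most $2\varepsilon$, so the expected value returned is at least

$$(1-1/e+\gamma)\mathrm{OPT}-4\varepsilon B\ge(1-1/e+\gamma/2)\mathrm{OPT}.$$

This contradicts the quoted result.

(b) Run the algorithm with every $f_t$ identically zero. The feedback is then deterministic, so the nodes act independently. Let $V_t$ be the set of nodes that are active in round $t$ with positive probability. By independence, they are all active together with positive probability. Hence $|V_t|\le k$.

A uniformly random $k$-subset $C$ of $V$ satisfies $\mathbf E|C\setminus V_t|\ge k/2$. Fix $C$ with $\sum_{t\le T}|C\setminus V_t|\ge kT/2$, and define

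$$f_t(S)=\frac{|S\cap(C\setminus V_t)|}k.$$

By induction on $t$, with probability one the algorithm sees only zeros and plays a subset of $V_t$. It therefore earns zero, while $C$ earns at least $T/2$. ∎
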